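# The Exact Supervision Threshold for Supervised Principal Components

Claude

*Autonomous unpublished manuscript*

The consistency theorem for supervised principal components assumes that the relevant features have been selected correctly. We determine how informative the outcome must be for such a selection to be possible. We work in the model of Bair, Hastie, Paul, and Tibshirani (2006), where $p_1$ of $p$ features load on a few latent factors and the others have an arbitrary covariance matrix. Let $N$ be the sample size and $R$ the multiple correlation of the outcome with the features. For one factor with loadings of comparable size, and $p_1\log^5p=o(N)$, the best worst-case probability of recovering the factor is $\Phi\{\sqrt N R-\sqrt{2\log(p/p_1)}\}+o(1)$. Marginal screening can require $NR^2$ to be of order $p_1\log p$. Our procedure attains the threshold, handles several factors, and finds relevant features that are uncorrelated with the outcome. A version of it runs in polynomial time when $p_1^2\log p=o(N)$.

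KEY WORDS: Feature selection; Fractional posterior; Latent factor model; Phase transition.

## 1. INTRODUCTION

Suppose that a clinical outcome depends on a biological process that affects $p_1$ genes out of a much larger number $p$. The remaining genes take part in other processes, which may be more numerous and more variable than the one of interest. The expression data alone cannot tell us which process matters, so some information must come from the outcome. This article asks how much.

Supervised principal components (Bair and Tibshirani 2004; Bair et al. 2006) keeps the genes most correlated with the outcome and applies principal components analysis (PCA) to them. Theorem 2 of Bair et al. (2006) bounds the error of the resulting eigenvectors, assuming that the correct set is selected with probability tending to 1. To support that assumption, they require the important genes to have marginal correlations of order at least $\sqrt{\log N/N}$. With several factors they also need a condition, their A3, that prevents the factors from canceling in these correlations. Paul, Bair, Hastie, and Tibshirani (2008) made similar assumptions.

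Such conditions ask the outcome to identify each gene separately. If the genes were already sorted into processes, the outcome would only have to choose among about $p/p_1$ groups. The obstacle is that the model says nothing about the irrelevant genes. They need not form groups at all, and their covariance matrix cannot be estimated. Moreover, when $p_1\gg\sqrt N$, the correlation between two relevant genes is typically smaller than its standard error.

We show that a suitable grouping can nevertheless be found. One draw from a fractional posterior over partitions of the genes keeps each relevant factor together, however badly the partition model describes the other genes. This reduces the signal needed from the outcome by a factor of order $p_1$, and a matching lower bound shows that no further reduction is possible. To our knowledge, the threshold and this property of the fractional posterior are new.

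Section 2 describes the procedure and the model, and Section 3 summarizes the results. Section 4 reviews other approaches and the ideas that we borrow. Section 5 gives the theory, Section 6 two extensions, and Section 7 the limitations. The main theorem is proved in the Appendix.

## 2. SUPERVISED PRINCIPAL COMPONENTS BY GROUPS

### 2.1 Description

Let $\mathbf X$ be the $N\times p$ feature matrix and $\mathbf y$ the outcome vector, with population means 0. The procedure has five steps:

1. Partition the features, without using $\mathbf y$.
2. Split blocks that contain unrelated sources of variation.
3. Retain the groups whose principal components are associated with $\mathbf y$.
4. Select all features correlated with the retained components.
5. Apply principal components regression to the selected features.

The inputs are the number of factors $M$, an upper bound $s$ on $p_1$, and a constant $\zeta$. Set
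$$\delta=(s\log p/N)^{1/2},\qquad \gamma=\delta^{1/2},\qquad \omega=\delta^{1/4}.$$
For a symmetric matrix $H$, let $\ell_k(H)$ be its $k$th largest eigenvalue and $H_B$ its principal submatrix on $B$. For a data matrix, the subscript $B$ selects columns.

Form $\mathbf Z$ by adding independent $\mathrm N(0,1)$ noise to the first $n=\lfloor N/2\rfloor$ rows of $\mathbf X$, and put $Q=\mathbf Z^T\mathbf Z/n$. Let $\mathbf X'$, with columns $\mathbf x'_j$, consist of the other $n'=N-n$ rows.

*Step 1.* A *configuration* $\xi$ gives each feature a label $l_j\in\{1,\dots,p\}$, a loading $\alpha_j\in[-p,p]^M$, and a variance $\psi_j\in[1,p]$. The entries of $\alpha_j$ and $\psi_j$ are multiples of $p^{-2}$. Features with the same label form a *block*. Let $q_\xi$ be the density of $n$ independent centered Gaussian rows with covariance
$$\Gamma(\xi)_{ij}=1\{l_i=l_j\}\,\alpha_i^T\alpha_j+1\{i=j\}\,\psi_j .$$
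Call a set $B$ *admissible* if $|B|\le s$ and, when $|B|>M$,
$$\ell_{M+1}(Q_B)-\ell_{|B|}(Q_B)\le\gamma. \tag{1}$$
Among the configurations whose blocks are all admissible, draw one with probability proportional to $q_\xi(\mathbf Z)^{1/2}$.

*Step 2.* For a block with $|B|>M$, let $f_B=\ell_{M+1}(Q_B)/(1-M\gamma)$. A *split* of $B$ is a partition, possibly with one part, such that every part $G$ has $\ell_1(Q_G)>f_B$ and any two parts have largest canonical correlation at most $\gamma$ under $Q$. If $B$ has a split, replace it by one with the most parts.

For each set $G$ of the resulting partition with $|G|>M$, let $d_G$ count the eigenvalues of $Q_G$ above $\max\{1,\ell_{M+1}(Q_G)\}+\omega$. The sets with $d_G\ge1$ are the *groups*. They are disjoint, and $d_G\le M$.

*Step 3.* Let $U_G$ contain the first $d_G$ left singular vectors of $\mathbf X_G$. Define
$$T_G=\frac{\sqrt N\,\|U_G^T\mathbf y\|}{\|\mathbf y\|},\qquad L_G=2\log\frac p{|G|},\qquad t_G=L_G^{1/2}+L_G^{-1/4}.$$
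With $T_{\max}=\max_GT_G$, retain $G$ if
$$T_G>t_G+\omega\big(T_{\max}+\sqrt{\log p}\big). \tag{2}$$

*Step 4.* Let $U'_G$ contain the first $d_G$ left singular vectors of $\mathbf X'_G$. Select
$$\hat{\mathcal P}=\big\{j:\ \|U_G'^T\mathbf x_j'\|>\zeta\sqrt{\log p/N}\,\|\mathbf x'_j\|\text{ for some retained }G\big\}. \tag{3}$$

*Step 5.* Let $(\hat\ell_k,\hat\theta_k)$, $k\le M$, be the leading eigenpairs of $\mathbf X_{\hat{\mathcal P}}^T\mathbf X_{\hat{\mathcal P}}/N$. Here and later, vectors are padded with zeros to length $p$. Regress $\mathbf y$ on $\mathbf X\hat\theta_1,\dots,\mathbf X\hat\theta_M$, and write the fitted predictor as $x\mapsto\hat b^Tx$. If $|\hat{\mathcal P}|<M$, the output is arbitrary.

### 2.2 The Underlying Model

We use model (36)–(40) of Bair et al. (2006). The observations are independent copies of $(X,Y)$. For an unknown set $\mathcal P$ of size $p_1$,
$$X_j=a_j^T\eta+\sigma w_j\quad(j\in\mathcal P),\qquad X_{\mathcal P^c}\sim\mathrm N(0,\Sigma_2),\qquad Y=\beta^T\eta+\tau\varepsilon. \tag{4}$$
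The variables $\eta\in\mathbb R^M$, $w_j$, and $\varepsilon$ are standard normal, and are independent of one another and of $X_{\mathcal P^c}$. The $a_j^T$ are the rows of $A=(\sqrt{\lambda_1}\theta_1,\dots,\sqrt{\lambda_M}\theta_M)$, where the $\theta_k$ are orthonormal and supported on $\mathcal P$. **The covariance matrix $\Sigma_2$ is unknown and unrestricted.** Write $\Sigma$ and $\Sigma_1$ for the covariance matrices of $X$ and $X_{\mathcal P}$.

Our selection rule does not depend on the scale of $Y$, so we take $\operatorname{var}Y=1$. Then $\mathrm E(Y\mid X)=b^TX$, and the squared multiple correlation is $R^2$, where
$$b=\sum_k\frac{\beta_k\sqrt{\lambda_k}}{\lambda_k+\sigma^2}\theta_k,\qquad R_k^2=\frac{\beta_k^2\lambda_k}{\lambda_k+\sigma^2},\qquad R^2=b^T\Sigma b=\sum_kR_k^2. \tag{5}$$
Note that $\Sigma b=A\beta$. We assume that $R>0$.

### 2.3 Two Examples

Take $M=1$, $\lambda_1=\sigma=1$, equal loadings, $p=N^2$, and $p_1\approx N^{.9}$. We show that marginal screening can fail at every threshold when $R^2=o(N^{-.1}\log N)$. The true boundary for consistent estimation is $R^2=2.2\,N^{-1}\log N$.

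Next take $M=2$. Let $\theta_1$ be constant on $\mathcal P$, and let $\theta_2$ equal $\theta_1$ on half of $\mathcal P$ and $-\theta_1$ on the other half. If $\beta_1\sqrt{\lambda_1}=\beta_2\sqrt{\lambda_2}$, then each gene in the second half is uncorrelated with $Y$, and condition A3 of Bair et al. fails. With the same dimensions as before, our procedure recovers $\mathcal P$ exactly above the same boundary.

## 3. SUMMARY OF THE CONSISTENCY RESULTS

Under the conditions of Section 5, and for loadings of comparable size, we prove the following:

- If $NR^2$ is sufficiently far above $2\log(p/p_1)$, then the procedure estimates the eigenvectors, the eigenvalues, and the regression function consistently, whatever $\Sigma_2$ may be. When the factors fall into nearly disjoint pathways, each pathway must meet this requirement.
- If no loading is too small to be detected, then $\hat{\mathcal P}=\mathcal P$ with probability tending to 1. The hypothesis of Theorem 2 of Bair et al. thus becomes a conclusion.
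- Below the threshold, every procedure fails for some $\Sigma_2$. For one pathway, the bounds also agree inside the transition window.

## 4. SOME ALTERNATIVE APPROACHES

*Repeated Screening.* Piironen and Vehtari (2018) and Giglio, Xiu, and Zhang (2023) iterated screening and PCA in order to capture several factors. The first round of each method still relies on marginal association with the outcome. Azar and Nadler (2024) analyzed screening followed by PCA in a sparse Gaussian mixture with identity covariance. They showed that, in a range where unsupervised methods are believed to be computationally hard, this lowers the number of labels needed by a constant factor.

*Sparse PCA.* Birnbaum, Johnstone, Nadler, and Paul (2013), Cai, Ma, and Wu (2013), and Vu and Lei (2013) obtained minimax rates for sparse leading eigenvectors and eigenspaces. Ding, Zentner, and McDonald (2022) used sparse PCA to avoid marginal screening in regression. This work concerns the top of the spectrum of $\Sigma$. In model (4), any number of eigenvalues of $\Sigma_2$ may exceed or equal $\lambda_k+\sigma^2$.

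*Clustering the Features.* Forming clusters and then relating their summaries to the outcome is an established idea (Bühlmann, Rütimann, van de Geer, and Zhang 2013; Reid, Taylor, and Tibshirani 2018). The first of these articles clusters by canonical correlation, as we do in Step 2. Weighting a test by cluster size follows Meinshausen (2008). Palla, Knowles, and Ghahramani (2012) proposed Bayesian factor models for clustering variables. Step 4 adapts the importance scores of Bair et al. and the second stage of Birnbaum et al.

*Fractional Posteriors and Short Lists.* Bounding a fractional posterior by Hellinger affinities is a technique of Walker and Hjort (2001), Zhang (2006), and Bhattacharya, Pati, and Yang (2019). We apply it conditionally on the irrelevant columns, which removes any need to model them correctly. Seeking a short list that contains a planted set is also the goal in the semirandom clique model of Feige and Kilian (2001). There the arbitrary part may depend on the random part, and small planted sets cannot be recovered (Steinhardt 2017). Our proof depends on the independence in (4).

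## 5. THEORETICAL RESULTS

### 5.1 Setup

All parameters except $M$ may vary with $N$. Define the effective number of relevant genes by
$$m=1\big/\max_{j,k}\theta_{jk}^2 .$$
Then $m\le p_1$, and $m\asymp p_1$ when the loadings have comparable size.

Fix $\kappa>0$, and join factors $k$ and $l$ if $\sum_j|\theta_{jk}\theta_{jl}|\ge\kappa$. A *pathway* $K\subset\{1,\dots,M\}$ is a connected component of this graph. Put $R_K^2=\sum_{k\in K}R_k^2$. We assume the following.

**B1.** The eigenvalues $\lambda_1>\dots>\lambda_M$ have distinct positive finite limits, and $0<\sigma^2\to\sigma_0^2\in[0,\infty)$.

**B2.** $N=O(p)$, $p_1\le s$, $s\log p/N\to0$, and $m\to\infty$.

**B3.** $R_K\ge\kappa R$ for every pathway $K$.

Condition B1 is A1′ of Bair et al. The dimensions in B2 include those of their selection analysis, where $p_1=O(N^\alpha)$ with $\alpha<1$ and $\log p\asymp\log N$, provided that $N=O(p)$.

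Condition B3 holds for every $\beta$ when there is one pathway, and in particular when $M=1$. For small $\kappa$, it holds for all loadings when the $\beta_k$ are nonzero and in fixed ratios. Some condition of this kind is needed, because a factor that has its own genes and no effect on $Y$ could equally well be part of $\Sigma_2$.

Let $\operatorname{dist}(u,v)=\min_\pm\|u\pm v\|$ and $\|v\|_\Sigma^2=v^T\Sigma v$, and let $\Phi$ be the standard normal distribution function. Positive constants $c$ and $C$ may change from line to line. They may depend on $M$, $\kappa$, $\zeta$, the limits in B1, and the bound on $N/p$. No constant or remainder term depends on $\Sigma_2$.

For comparison, the bound that Bair et al. give for PCA on the correct set is
$$\mathrm E\operatorname{dist}^2(\hat\theta_k,\theta_k)\le\bigg\{\frac{p_1\sigma^2(\lambda_k+\sigma^2)}{N\lambda_k^2}+\frac1N\sum_{l\ne k}\frac{(\lambda_k+\sigma^2)(\lambda_l+\sigma^2)}{(\lambda_k-\lambda_l)^2}\bigg\}(1+o(1)). \tag{6}$$

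### 5.2 Results on Selection and Estimation

**Theorem 1.** *Assume B1–B3, and let $\zeta\ge\zeta_0$, where $\zeta_0$ depends only on $M$ and the limits in B1. For a sufficiently large constant $C_1$, define*
$$\mathcal W=\{j\in\mathcal P:\|a_j\|^2<C_1\sigma^2\log p/N\},\qquad r_N=\frac{1+\sigma^2p_1}N+\sum_{j\in\mathcal W}\|a_j\|^2 .$$
*For every $\Sigma_2$ there is an event $\mathcal E$ with*
$$\Pr(\mathcal E)\ge1-\sum_K\Phi\Big(\sqrt{2\log(p/m)}-\sqrt NR_K+C\omega\sqrt{\log p}\Big)-o(1), \tag{7}$$
*the sum being over pathways, on which the following hold:*

*(a) $\mathcal P\setminus\mathcal W\subset\hat{\mathcal P}\subset\mathcal P$.*

*(b) $\operatorname{dist}^2(\hat\theta_k,\theta_k)+(\hat\ell_k-\lambda_k-\sigma^2)^2=O_P(r_N)$ for all $k\le M$.*

*(c) $\|\hat b-b\|_\Sigma^2/R^2=O_P\{r_N+1/(NR^2)\}$.*

In (b) and (c), the left sides are understood to be multiplied by the indicator of $\mathcal E$.

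*Remark 1.* We always have $r_N\le C(1+\sigma^2p_1\log p)/N\to0$, so consistency needs no lower bound on the loadings. If $\mathcal W$ is empty, then on $\mathcal E$ our estimator is identical to PCA on the true set, which is the estimator in (6).

### 5.3 A Matching Lower Bound

Put $\Delta=\sqrt NR-\sqrt{2\log(p/p_1)}$.

**Theorem 2.** *Assume B2, and fix any sequence of $\Sigma_1$, $\beta$, and $\tau$. For any procedure, even one that knows these parameters, there are a placement of $\mathcal P$ and a matrix $\Sigma_2$ for which*
$$\Pr(\hat{\mathcal P}=\mathcal P)\le\Phi\big\{\Delta+C(\log p)^{3/2}/N\big\}+o(1).$$
*The same statement holds for each of the events $\operatorname{dist}(\hat\theta_1,\theta_1)<1/\sqrt2$ and $\|\hat b-b\|_\Sigma^2<R^2/2$.*

*Proof.* We reduce to the classical problem of choosing among orthogonal signals. Take $L=\lfloor p/p_1\rfloor\to\infty$ independent blocks of features, each with covariance $\Sigma_1$, and let any leftover features be independent noise. Let $\mathcal P$ be block $I$, with $I$ uniform. The matrix $\Sigma$ does not depend on $I$.

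The $L$ possible values of $\theta_1$ are at distance $\sqrt2$ from one another. The possible regression vectors $b^{(1)},\dots,b^{(L)}$ are at distance $\sqrt2R$ in $\|\cdot\|_\Sigma$. Each of the three events therefore identifies $I$, and it suffices to bound the success probability of the Bayes rule. We may assume that $\sqrt NR\le2\sqrt{\log p}$, since otherwise $\Delta\to\infty$. Thus $R\to0$.

The vectors $u_l=\mathbf Xb^{(l)}/R$ are independent $\mathrm N(0,I_N)$. Given $\mathbf X$ and $I$, the outcome is $\mathrm N\{Ru_I,(1-R^2)I_N\}$. So the Bayes rule maximizes
$$J_l=g_l-\frac{R(\|u_l\|^2-N)}{2\|\mathbf y\|},\qquad g_l=\frac{u_l^T\mathbf y}{\|\mathbf y\|}.$$
We have $g_I=R\|\mathbf y\|+\sqrt{1-R^2}\,g$, with $g$ standard normal. Also $\|\mathbf y\|=\sqrt N+O_P(1)$ and $\|u_I\|^2=N+O_P(\sqrt N)$. Hence $J_I=\sqrt NR+g+o_P(1)$.

Given $\mathbf y$ and $I$, the $g_l$ with $l\ne I$ are independent standard normals. They are independent of the variables $\|u_l\|^2-g_l^2\sim\chi^2_{N-1}$. If $l^*$ indexes the largest of them, then $g_{l^*}=\sqrt{2\log L}+o_P(1)$ and $\|u_{l^*}\|^2=N+g_{l^*}^2+O_P(\sqrt N)$. Therefore
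$$J_{l^*}\ge\sqrt{2\log(p/p_1)}-C(\log p)^{3/2}/N-o_P(1).$$
Success requires $J_I\ge J_{l^*}$, which gives the bound. ∎

**Corollary 1.** *Assume B1 and B2, with one pathway and $m\asymp p_1$. Define success as $\operatorname{dist}(\hat\theta_1,\theta_1)<1/\sqrt2$, and take the worst case over $\Sigma_2$ and the placement of $\mathcal P$.*

*(a) Suppose that $p_1\le p^{1-c}$, and fix $\epsilon>0$. If $NR^2\ge(2+\epsilon)\log(p/p_1)$, then $\Pr(\mathcal E)\to1$ in Theorem 1. If $NR^2\le(2-\epsilon)\log(p/p_1)$, then the worst-case success probability of every procedure tends to 0.*

*(b) If $s\log^5p=o(N)$, then the optimal worst-case success probability is $\Phi(\Delta)+o(1)$, and our procedure attains it.*

*When $\mathcal W$ is empty, both parts also hold with success defined as $\hat{\mathcal P}=\mathcal P$.*

*Proof.* Since $p/p_1\to\infty$, replacing $m$ by $p_1$ in (7) changes the argument of $\Phi$ by $o(1)$. The error terms $\omega\sqrt{\log p}$ and $(\log p)^{3/2}/N$ are $o(\sqrt{\log p})$ in case (a) and $o(1)$ in case (b). Apply Theorems 1 and 2. ∎

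### 5.4 Inconsistency of Marginal Screening

The original procedure cannot be tuned to reach this threshold. Let $v_t$ be the leading right singular vector of the columns whose scores $s_j=\mathbf x_j^T\mathbf y/\|\mathbf x_j\|$ satisfy $|s_j|>t$. Set $v_t=0$ if there are no such columns.

**Proposition 1.** *Assume B1 and B2, with $\sigma_0>0$, $\Sigma_2=\sigma^2I$, and $p\ge N^{1+c}$. If $NR^2=o(m\log p)$, then $\sup_t\max_k|v_t^T\theta_k|\to0$ in probability.*

*Proof.* Choose $\epsilon>0$ with $p^{1-3\epsilon^2}/N\to\infty$, and put $t_0=\epsilon\sqrt{\log p}$. With probability tending to 1, $\|\mathbf y\|^2\ge N/2$ and $\|\mathbf x_j\|^2\ge N\sigma^2/2$ for all $j$.

For $j\in\mathcal P$ we have $(a_j^T\beta)^2\le CR^2/m$. Thus $\mathrm E(\mathbf x_j^T\mathbf y)^2/N\le C+CNR^2/m=o(\log p)$. Markov's inequality gives $\sum_j\theta_{jk}^21\{|s_j|>t_0\}=o_P(1)$, which settles all $t\ge t_0$.

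Given $\mathbf y$ with $\|\mathbf y\|^2\ge N/2$, the scores outside $\mathcal P$ are independent. Each exceeds $t_0$ in absolute value with probability at least $2\Phi(-2t_0)-\Pr(\chi_N^2>2N)\ge p^{-3\epsilon^2}$. So with probability tending to 1, every $t<t_0$ keeps at least $q=p^{1-3\epsilon^2}/4$ columns.

The largest squared singular value of these columns is at least their squared Frobenius norm divided by $N$, and hence at least $q\sigma^2/2$. The restriction of $v_t$ to $\mathcal P$ therefore has squared norm at most $2\|\mathbf X_{\mathcal P}\|^2/(q\sigma^2)=O_P(N/q)=o_P(1)$. ∎

## 6. SOME PRACTICAL ISSUES AND GENERALIZATIONS

*Polynomial Time.* As written, Step 1 requires enumeration. For smaller $p_1$ we can instead threshold correlations, as is done in block-diagonal covariance selection (Devijver and Gallopin 2018). Join features $i$ and $j$ when
$$|Q_{ij}|>3(Q_{ii}Q_{jj}\log p/n)^{1/2}.$$
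Take the connected components as the partition, discard those larger than $s$, and omit the splitting. Define $d_G$ and continue as before.

**Proposition 2.** *If $s\ge p_1^2$, then Theorem 1 and Corollary 1 hold for this polynomial-time procedure.*

When $\log p\asymp\log N$, this covers $p_1=O(N^\alpha)$ for every $\alpha<1/2$, which is the range of sparsity considered by Paul et al. (2008).

*Other Types of Outcome.* Only Step 3 uses the outcome for selection. Drop the linear model for $Y$, and suppose instead that $(\eta,Y)$ is independent of $(w,X_{\mathcal P^c})$, that $\mathrm EY^2=1$, and that $\mathrm E\exp(Y^2/C_0)\le2$ for a fixed $C_0$. This allows class labels and bounded functions of censored survival data. Put $\beta=\mathrm E(\eta Y)$, and define $b$, $R_k$, and $R$ by (5).

Let $v_{G,i}$, $i\le d_G$, be the leading eigenvectors of $Q_G$, and let $\mathbf y'$ contain the last $n'$ outcomes. In (2), use
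$$T_G=\sqrt{n'}\max_{i\le d_G}\frac{|\mathbf y'^T\mathbf X'v_{G,i}|}{\|\mathbf y'\|\,\|\mathbf X'v_{G,i}\|},\qquad t_G=\zeta\sqrt{\log p}.$$

**Proposition 3.** *Assume B1–B3, and allow the constants, including $\zeta_0$, to depend on $C_0$. If $\zeta\ge\zeta_0$ and $NR^2\ge C\log p$, then conclusions (a) and (b) of Theorem 1 hold on an event of probability $1-O(1/p)$.*

If $\mathcal W$ is empty, the risk of this estimator therefore exceeds that of PCA on the true set by at most $O(1/p)$. When $\sigma_0>0$, the excess is negligible compared with the right side of (6). That bound thus carries over with the same constant and no selection assumption.

## 7. DISCUSSION AND LIMITATIONS

In model (4), the outcome need only be informative enough to choose one group out of $p/p_1$. The features themselves supply the membership of that group, even when the other genes have no structure that we could estimate. The following limitations remain.

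- When $p_1\gg\sqrt N$, we have no efficient algorithm that reaches the threshold. The hardness results of Berthet and Rigollet (2013) and Azar and Nadler (2024) for related models suggest that there may be none, but we have not proved this.
- Condition B2 excludes two cases that Bair et al. allow once selection is granted. In one, a single gene carries a fixed share of a factor. In the other, $p_1$ is of order $N/\log p$ or larger.
- The constant is shown to be exact for one pathway with $m\asymp p_1$. Otherwise, when $p_1\le p^{1-c}$, Theorems 1 and 2 determine the order of the threshold, $NR^2\asymp\log p$.
- The tolerances $\gamma$ and $\omega$ were chosen for the proofs and tend to 0 slowly. We make no claim about performance in small samples.

## APPENDIX: PROOFS OF THEOREM 1 AND PROPOSITIONS 2 AND 3

### A.1 Preliminaries

Throughout, $N$ is large. Put $S=\mathbf X^T\mathbf X/N$. By B1, $\|b\|+\|\beta\|\le CR$. We use Weyl's inequality and three other standard facts.

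- If an eigenvalue of a symmetric matrix is simple and at distance $g$ from the others, a symmetric perturbation of norm $\epsilon$ moves its eigenvector by at most $2^{3/2}\epsilon/g$ in dist. This is the Davis–Kahan theorem, in the form given by Yu, Wang, and Samworth (2015).
- The singular values of an $n\times r$ standard Gaussian matrix, $r\le n$, lie within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001).
- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.

**Lemma A.1.** *Let $\hat\Omega$ be the sample second-moment matrix of at least $N/3$ independent $\mathrm N(0,\Omega)$ vectors of dimension at most $2p$. With probability $1-O(1/p)$,*
$$|u^T(\hat\Omega-\Omega)v|\le C\delta\|u\|_\Omega\|v\|_\Omega$$
*for all $u$ and $v$ with at most $s$ nonzero entries each.*

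*Proof.* On each set of $2s$ coordinates, whiten the data on the range of their covariance matrix. Apply the singular value bound with $t=C\sqrt{s\log p}$, and take a union bound over at most $(2p)^{2s}$ sets. ∎

We apply this lemma to the rows of $\mathbf Z$, whose covariance is $\Sigma+I$, to all $N$ copies of $X$, and to the last $n'$ copies of $(X,\eta)$. The first application gives $\|Q_{\mathcal P}-\Sigma_1-I\|\le C\delta$. Since $\delta=o(\gamma)$, the set $\mathcal P$ is then admissible.

### A.2 The Partition

**Lemma A.2.** *With probability $1-O(1/p)$, there is a symmetric matrix $H$ indexed by $\mathcal P$ such that $\|H-\Sigma_1-I\|\le C\delta$, and $H_{ij}=0$ whenever Step 1 puts $i$ and $j$ in different blocks.*

*Proof.* Write $\mathbf Z=(\mathbf Z_1,\mathbf Z_2)$ and $\xi=(\xi_1,\xi_2)$ according to $\mathcal P$ and $\mathcal P^c$.

Round the $a_j$ and $\sigma^2+1$ to the grid, and let $\Gamma_0$ be the covariance of a single block with these values. Let $q_0$ be the corresponding density of $n$ rows. We have $\Gamma_0\succeq I$ and $\|\Gamma_0-\Sigma_1-I\|_F\le C\sqrt{p_1}/p^2$. The Kullback–Leibler divergence between the law of $\mathbf Z_1$ and $q_0$ is thus at most $Cnp_1/p^4\le C/p^2$. By Pinsker's inequality, at a cost of $O(1/p)$ in probability we may suppose that $\mathbf Z_1$ has density $q_0$ and is independent of $\mathbf Z_2$.

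Condition on $\mathbf Z_2$. Under $q_\xi$, the marginal law of the last $p-p_1$ columns depends only on $\xi_2$, so
$$q_\xi(\mathbf Z)=q_{\xi_2}(\mathbf Z_2)\,q_\xi(\mathbf Z_1\mid\mathbf Z_2).$$
Let $\pi(\xi_2)$ be the probability distribution proportional to $q_{\xi_2}(\mathbf Z_2)^{1/2}$ on those $\xi_2$ whose blocks are admissible. It exists because singletons are admissible, and it does not depend on $\mathbf Z_1$.

By interlacing, every subset of an admissible set is admissible. Hence admissibility of $\xi$ implies that of $\xi_2$.

Conversely, suppose that $\mathcal P$ is admissible. Any admissible $\xi_2$ leaves a label unused. Giving this label and the rounded parameters to $\mathcal P$ produces an admissible $\xi$ with $q_\xi(\mathbf Z_1\mid\mathbf Z_2)=q_0(\mathbf Z_1)$. Keep only these configurations, one for each $\xi_2$, in the normalizing constant of Step 1. It follows that, when $\mathcal P$ is admissible, the probability of drawing any given $\xi$ is at most
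$$\pi(\xi_2)\big\{q_\xi(\mathbf Z_1\mid\mathbf Z_2)/q_0(\mathbf Z_1)\big\}^{1/2}. \tag{A.1}$$

Under $q_\xi(\cdot\mid\mathbf Z_2)$, the rows are independent Gaussian vectors with a common covariance $H(\xi)$ that depends only on $\xi$. This matrix vanishes between different blocks, since the blocks are independent under $q_\xi$. Let $\mu_1,\dots,\mu_{p_1}$ be the eigenvalues of $\Gamma_0^{-1/2}H(\xi)\Gamma_0^{-1/2}$. The Hellinger affinity of two Gaussian laws is largest when their means agree. Therefore
$$\int\{q_\xi(z\mid\mathbf Z_2)q_0(z)\}^{1/2}dz\le\prod_i\Big(\frac{2\sqrt{\mu_i}}{1+\mu_i}\Big)^{n/2}=\prod_i\Big\{1-\Big(\frac{\mu_i-1}{\mu_i+1}\Big)^2\Big\}^{n/4}.$$
For $t\le1$, call $\xi$ *bad* if $\max_i|\mu_i-1|\ge t$. For a bad $\xi$, the last product is at most $e^{-nt^2/36}$.

Now integrate (A.1) against $q_0$ and sum over the bad configurations. The weights $\pi(\xi_2)$ sum to 1, and $\xi_1$ takes at most $p^{Cp_1}$ values. Hence
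$$\Pr(\mathcal P\text{ is admissible and the drawn }\xi\text{ is bad}\mid\mathbf Z_2)\le p^{Cp_1}e^{-nt^2/36}.$$
This is at most $1/p$ when $t$ is a large constant multiple of $\delta$. Take $H=H(\xi)$, and use $\|\Gamma_0\|\le C$. ∎

### A.3 The Groups

Let $\mathcal A$ be the event on which Lemma A.1 holds for $Q$ and Lemma A.2 holds. It depends only on the first $n$ rows and the randomization.

**Lemma A.3.** *On $\mathcal A$, there are groups $G(1),\dots,G(M)$, not necessarily distinct, with the following properties. We call them* relevant *and write $K(G)=\{k:G(k)=G\}$.*

*(i) The restriction of $\theta_k$ to $G(k)^c$ has norm at most $C\gamma$, and $|G(k)|\ge m/2$. Each $K(G)$ is a union of pathways.*

*(ii) If $G$ is relevant, then $\|\Sigma_{G\setminus\mathcal P}\|\le\sigma^2+C\gamma$ and $d_G=|K(G)|$.*

*(iii) Let $G$ be relevant, $G'\subset G$, and $\gamma\le\epsilon\to0$. Suppose that each $\theta_k$, $k\in K(G)$, has norm $O(\epsilon)$ outside $G'$. Then any symmetric matrix within $O(\epsilon)$ of $\Sigma_{G'}$ has leading eigenpairs within $O(\epsilon)$ of $(\lambda_k+\sigma^2,\pm\theta_k)$, $k\in K(G)$. Its other eigenvalues are at most $\sigma^2+O(\epsilon)$.*

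*(iv) If $G$ is not relevant, then $\|(A\beta)_G\|\le C\gamma R$. For every group, $\|v\|_\Sigma^2\ge(2\omega/3)\|v\|^2$ on the span of the first $d_G$ eigenvectors of $Q_G$.*

*Proof.* We first show that a split has at most $M$ parts. Otherwise, let $v_0,\dots,v_M$ be the leading unit eigenvectors of $Q$ on $M+1$ of the parts. For any nonzero $v=\sum c_iv_i$, the bound on canonical correlations gives
$$v^TQv\ge(1-M\gamma)\sum_ic_i^2v_i^TQv_i>\ell_{M+1}(Q_B)\|v\|^2 .$$
This contradicts the Courant–Fischer theorem.

For two parts $G_1$ and $G_2$ of a split, the submatrix of $Q$ on $(G_1\cap\mathcal P)\times(G_2\cap\mathcal P)$ has norm at most $\gamma\|Q_{\mathcal P}\|\le C\gamma$. The same bound, with a larger $C$, holds for the matrix $H$ of Lemma A.2. Set all of these submatrices of $H$ to 0. Because $H$ is block diagonal and each block has at most $M$ parts, we obtain a matrix $H^*$ that is block diagonal for the final partition, with
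$$\|H^*-\Sigma_1-I\|\le C\gamma. \tag{A.2}$$

The $M$ leading eigenvalues of $H^*$ are simple. So its $k$th eigenvector is supported on a single set $G(k)$ of the partition, and it is within $C\gamma$ of $\pm\theta_k$. By the definition of $m$, $|G(k)\cap\mathcal P|\ge m/2>M$. If $G(k)\ne G(l)$, the Cauchy–Schwarz inequality gives $\sum_j|\theta_{jk}\theta_{jl}|\le C\gamma<\kappa$. This proves (i), once we show that $G(k)$ is a group.

Let $G=G(k)$ lie in the block $B$. Since $|B\cap\mathcal P|>M$, the smallest eigenvalue of $\Sigma_{B\cap\mathcal P}$ is $\sigma^2$. Thus $\ell_{|B|}(Q_B)\le\sigma^2+1+C\delta$, and (1) gives $f_B\le\sigma^2+1+C\gamma$. On the other hand,
$$\ell_1(Q_{G\cap\mathcal P})\ge\lambda_k+\sigma^2+1-C\gamma>f_B .$$
So $B$ has at least the trivial split, and $G$ belongs to a split with the most parts.

By Lemma A.1, the canonical correlation between $G\cap\mathcal P$ and $G\setminus\mathcal P$ is at most $C\delta\le\gamma$. Canonical correlations cannot increase on passing to subsets. If $\ell_1(Q_{G\setminus\mathcal P})>f_B$, then cutting $G$ into these two sets would give a larger split. Hence $\ell_1(Q_{G\setminus\mathcal P})\le f_B$, and Lemma A.1 gives the first claim of (ii). In particular, $\|\Sigma_G\|\le C$.

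For (iii), note that $\theta_l$ has norm at most $C\gamma$ on $G$ when $l\notin K(G)$. After padding with zeros, $\Sigma_{G'}-\sigma^2I$ is therefore within $O(\epsilon)$ of
$$\Big(\sum_{k\in K(G)}\lambda_k\theta_k\theta_k^T\Big)\oplus\big(\Sigma_{G'\setminus\mathcal P}-\sigma^2I\big).$$
The eigenvalues of the second summand are at most $C\gamma$. Weyl's inequality and the Davis–Kahan theorem give (iii).

Apply (iii) to $Q_G-I$. Interlacing also gives $\ell_{M+1}(Q_G)\ge\ell_{M+1}(Q_{G\cap\mathcal P})\ge\sigma^2+1-C\delta$. The cutoff defining $d_G$ is thus $\sigma^2+1+\omega+O(\gamma)$. Since $\gamma=o(\omega)$, we get $d_G=|K(G)|\ge1$. This completes (i) and (ii).

The first claim of (iv) follows from (i). For the second, $v^TQv\ge(1+\omega)\|v\|^2$ on the stated span, while $v^TQv\le(1+C\delta)(\|v\|_\Sigma^2+\|v\|^2)$. ∎

### A.4 The Retained Groups

We show that Step 3 retains exactly the relevant groups, with the probability in (7). Condition on $\mathbf X$ and the randomization, and suppose that $\mathcal A$ holds and that Lemma A.1 holds for $S$. Then
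$$\mathbf y=\mathbf Xb+\nu e,\qquad\nu=\sqrt{1-R^2},\qquad e\sim\mathrm N(0,I_N).$$

Let $G$ be relevant. By Lemma A.3(iii), the columns of $U_G$ are $\mathbf Xv_k/\sqrt{N\mu_k}$, $k\in K(G)$, where $v_k=\theta_k+O(\gamma)$ and $\mu_k=\lambda_k+\sigma^2+O(\gamma)$. Lemma A.1 gives $v_k^TSb=\beta_k\sqrt{\lambda_k}+O(\gamma R)$. So for each pathway $K\subset K(G)$,
$$\|U_G^T\mathbf Xb\|\ge\sqrt N(R_K-C\gamma R). \tag{A.3}$$

Now let $G$ be irrelevant. Lemmas A.1 and A.3(iv) give $\ell_{d_G}(S_G)\ge\omega/2$. For $v$ in the span of the first $d_G$ eigenvectors of $S_G$, it follows that
$$|v^TSb|\le C\gamma R\|v\|+C\delta R\|v\|_\Sigma\le C\omega^{3/2}R\,(v^TSv)^{1/2}.$$
Consequently,
$$\|U_G^T\mathbf Xb\|\le C\omega^{3/2}\sqrt NR. \tag{A.4}$$

Put $\chi_G=\|U_G^Te\|$ and $\Lambda=\sqrt NR+\sqrt{\log p}$. Each $\chi_G^2$ is chi-squared with at most $M$ degrees of freedom. Outside an event of unconditional probability $O(1/p)$, we have $\max_G\chi_G\le C\sqrt{\log p}$ and $\|\mathbf y\|=\sqrt N\{1+O(\delta)\}$. Then $\|U_G^T\mathbf y\|\le C\Lambda$ and $T_G=\|U_G^T\mathbf y\|+O(\delta\Lambda)$.

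For relevant $G$, let $g_G\sim\mathrm N(0,1)$ be the component of $U_G^Te$ in the direction of $U_G^T\mathbf Xb$. By (A.3) and (A.4),
$$\begin{aligned}T_G&\ge\sqrt NR_K+\nu g_G-C\gamma\Lambda&&\text{if }K\subset K(G),\\ T_G&\le\chi_G+C\omega^{3/2}\Lambda&&\text{if }G\text{ is irrelevant.}\end{aligned} \tag{A.5}$$
The first line, together with $|g_G|\le\chi_G$ and B3, also shows that
$$c\Lambda\le T_{\max}+\sqrt{\log p}\le C\Lambda .$$

By (2) and (A.5), an irrelevant group can thus be retained only if $\chi_G>t_G$. This has probability at most
$$Ct_G^Me^{-t_G^2/2}\le CL_G^{M/2}\exp(-L_G^{1/4})\,|G|/p .$$
We have $\sum_G|G|\le p$ and $\min_GL_G\ge2\log(p/s)\to\infty$. The sum of these probabilities is therefore $o(1)$.

For relevant $G$, Lemma A.3(i) gives $t_G\le\sqrt{2\log(p/m)}+o(1)$. The group containing pathway $K$ can be missed only if
$$\nu g_G\le\sqrt{2\log(p/m)}-\sqrt NR_K+C\omega\Lambda+o(1).$$
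If $\sqrt NR\ge C_2\sqrt{\log p}$ for a large constant $C_2$, this is excluded by B3 and the bound on $\chi_G$. Otherwise $\nu\to1$ and $\Lambda\le C\sqrt{\log p}$, and the probability is at most the term for $K$ in (7), plus $o(1)$.

### A.5 The Selected Features

Let $\mathcal P^\circ$ be the set given by (3) when the retained groups are the relevant ones. It does not depend on $\mathbf y$. We show that $\mathcal P\setminus\mathcal W\subset\mathcal P^\circ\subset\mathcal P$ with probability $1-O(1/p)$. Condition on the first $n$ rows and the randomization, assuming $\mathcal A$. Let $\mathcal A'$ be the event of Lemma A.1 for the last $n'$ copies of $(X,\eta)$.

We need two standard matrix inequalities. If symmetric matrices $H$ and $\tilde H$ have eigenpairs $(\mu_a,u_a)$ and $(\tilde\mu_b,\tilde u_b)$, then for any function $\phi$,
$$u_a^T\{\phi(H)-\phi(\tilde H)\}\tilde u_b=\{\phi(\mu_a)-\phi(\tilde\mu_b)\}\,u_a^T\tilde u_b .$$
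Comparing this with the same identity for $\phi(x)=x$, and summing over $a$ and $b$, gives
$$\|\phi(H)-\phi(\tilde H)\|_F\le\operatorname{Lip}(\phi)\,\|H-\tilde H\|_F \tag{A.6}$$
and, for nondecreasing $\phi$,
$$\operatorname{tr}[\{\phi(H)-\phi(\tilde H)\}(H-\tilde H)]\ge0. \tag{A.7}$$

*Features Outside $\mathcal P$.* Fix a relevant $G$, and put $F=\mathbf X'_G/\sqrt{n'}$. Let $\phi$ equal 0 on $[0,(\sigma^2+\lambda_M/3)^{1/2}]$, equal 1 on $[(\sigma^2+2\lambda_M/3)^{1/2},\infty)$, and be linear in between. Define $\phi(F)$ by applying $\phi$ to the singular values of $F$. Apply (A.6) to the odd extension of $\phi$ and the matrix $\left(\begin{smallmatrix}0&F\\F^T&0\end{smallmatrix}\right)$. This shows that $F\mapsto\phi(F)$ is $C$-Lipschitz in Frobenius norm.

A zero column is never selected. For $j\notin\mathcal P$ with $\mathbf x_j'\neq0$, and for $k\in K(G)$, define
$$h_{jk}=\mathbf x_j'^T\phi(F)\,(\theta_k)_G\big/\|\mathbf x_j'\| .$$
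Condition also on $\mathbf X'_{\mathcal P^c}$, and write $\mathbf X'_{\mathcal P}=W\Sigma_1^{1/2}$ with $W$ standard Gaussian. Then $h_{jk}$ is a $C/\sqrt N$-Lipschitz function of $W$.

Replacing $W$ by $-W$ changes the sign of the columns of $F$ indexed by $\mathcal P$, and hence of the same columns of $\phi(F)$. Since $\theta_k$ is supported on $\mathcal P$, the function $h_{jk}$ is odd and has mean 0. Gaussian concentration and a union bound give $|h_{jk}|\le C\sqrt{\log p/N}$ for all $j$ and $k$, with probability $1-O(1/p)$.

On $\mathcal A'$, Lemma A.3(iii) shows that $\phi(F)=U'_GV^T$, where the columns of $V$ are within $C\gamma$ of the $\pm\theta_k$, $k\in K(G)$. The square matrix with columns $V^T(\theta_k)_G$ has smallest singular value at least $1/2$. Hence
$$\|U_G'^T\mathbf x'_j\|\le\zeta_0\sqrt{\log p/N}\,\|\mathbf x'_j\|,$$
where $\zeta_0$ depends only on $M$ and the limits in B1. Thus $\mathcal P^\circ\subset\mathcal P$.

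*Features in $\mathcal P\setminus\mathcal W$.* Write $\mathbf x'_j=\boldsymbol\eta'a_j+\sigma\mathbf w'_j$, where $\boldsymbol\eta'$ is the $n'\times M$ matrix of factors. Choose $k$ with $|a_{jk}|\ge\|a_j\|/\sqrt M$, and let $G=G(k)$. Let $F_j$ be $F$ with column $j$ deleted, so that $F_j=F$ if $j\notin G$.

On $\mathcal A'$, apply Lemma A.3(iii) with $\epsilon=\gamma+m^{-1/2}$. Both $FF^T$ and $F_jF_j^T$ have exactly $d_G$ eigenvalues above $\sigma^2+\lambda_M/2$. Let $u$ be the left singular vector of $F_j$ whose rank is that of $\lambda_k$ among the $\lambda_l$, $l\in K(G)$. Then
$$\|U_G'^T\mathbf x'_j\|\ge|u^T\mathbf x'_j|. \tag{A.8}$$
This is immediate if $j\notin G$. If $j\in G$, then $FF^T-F_jF_j^T=\mathbf x'_j\mathbf x_j'^T/n'$, and (A.8) follows from (A.7) with $\phi(x)=1\{x>\sigma^2+\lambda_M/2\}$.

The vector $u$ is computed from columns other than $j$, so it is independent of $\mathbf w'_j$. Thus $|u^T\mathbf w_j'|\le2\sqrt{\log p}$ for all $j\in\mathcal P$, with probability $1-O(1/p)$.

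On $\mathcal A'$ we also have, up to sign, $u=F_jv/\sqrt\mu$, where $v=\theta_k+o(1)$ and $\mu=\lambda_k+\sigma^2+o(1)$ uniformly in $j$. Lemma A.1 gives
$$\frac{u^T\boldsymbol\eta'a_j}{\sqrt{n'}}=\frac{v^TAa_j}{\sqrt\mu}+O(\delta\|a_j\|)=\Big(\frac{\lambda_k}{\lambda_k+\sigma^2}\Big)^{1/2}a_{jk}+o(\|a_j\|).$$
It also gives $\|\mathbf x_j'\|\le2\sqrt{n'}(\|a_j\|+\sigma)$. Combining these bounds,
$$\frac{\|U_G'^T\mathbf x'_j\|}{\|\mathbf x'_j\|}\ge\frac{c\|a_j\|-2\sigma\sqrt{\log p/n'}}{2(\|a_j\|+\sigma)}.$$
Because $\log p/N\to0$, the right side exceeds $\zeta\sqrt{\log p/N}$ whenever $\|a_j\|^2\ge C_1\sigma^2\log p/N$ and $C_1$ is large. Thus $\mathcal P\setminus\mathcal W\subset\mathcal P^\circ$.

Let $\mathcal E$ be the intersection of the favorable events in Sections A.3–A.5. It satisfies (7), and on it $\hat{\mathcal P}=\mathcal P^\circ$. This proves part (a) of Theorem 1.

### A.6 Estimation and Prediction

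Expand $S_{\mathcal P}-\Sigma_1$ using (4). The terms involving only the factors, both factors and noise, and only the noise have norms $O_P(N^{-1/2})$, $O_P(\sigma\sqrt{p_1/N})$, and $O_P(\sigma^2\sqrt{p_1/N})$, respectively.

Let $D$ be the coordinate projection onto $\mathcal P^\circ$. When $\mathcal P\setminus\mathcal W\subset\mathcal P^\circ\subset\mathcal P$,
$$\|D(S-\sigma^2I)D-AA^T\|\le\|S_{\mathcal P}-\Sigma_1\|+2\|A\|\Big(\sum_{j\in\mathcal W}\|a_j\|^2\Big)^{1/2}=O_P(r_N^{1/2}).$$
Weyl's inequality and the Davis–Kahan theorem give part (b).

Let $V$ contain the $M$ leading eigenvectors of $S_{\mathcal P^\circ}$. It is independent of $e$. On $\mathcal E$,
$$\hat b=V(V^TSV)^{-1}V^TSb+\nu V(V^TSV)^{-1}V^T\mathbf X^Te/N .$$
The matrix multiplying $b$ fixes the span of $V$ and has bounded norm on vectors supported on $\mathcal P$. By (5) and part (b), the vector $b$ is within $O_P(Rr_N^{1/2})$ of that span. So the first term is $b+O_P(Rr_N^{1/2})$.

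Given $\mathbf X$ and the randomization, the second term has mean squared norm $\nu^2\operatorname{tr}(V^TSV)^{-1}/N=O_P(1/N)$. Both terms are supported on $\mathcal P$, where $\|\cdot\|_\Sigma\le C\|\cdot\|$. This proves part (c) and completes the proof of Theorem 1. ∎

### A.7 Proofs for Section 6

*Proof of Proposition 2.* The cosine of the angle between two independent spherical Gaussian vectors in $\mathbb R^n$ exceeds $t$ in absolute value with probability at most $2e^{-nt^2/2}$. So with probability $1-O(1/p)$, no edge joins $\mathcal P$ to $\mathcal P^c$. In particular, no component within $\mathcal P$ is larger than $s$.

If $i,j\in\mathcal P$ lie in different components, then $|Q_{ij}|\le C\sqrt{\log p/N}$. Setting these entries to 0 changes $Q_{\mathcal P}$ by at most $Cp_1\sqrt{\log p/N}\le C\delta$ in Frobenius norm. This gives (A.2).

The construction of the partition was used only to obtain (A.2) and to bound $\Sigma_{G\setminus\mathcal P}$ for relevant $G$. Here $G\setminus\mathcal P$ is empty, so the rest of the proof is unchanged. ∎

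*Proof of Proposition 3.* Only Section A.4 needs to be replaced. Condition on the first $n$ rows and the randomization, assuming $\mathcal A$. We still have $\mathrm E(XY)=A\beta=\Sigma b$. The population cosine for a vector $v$ is therefore $\rho(v)=v^TA\beta/\|v\|_\Sigma$, and $|\rho(v)|\le R$.

Lemma A.3(iv) gives $|\rho(v_{G,i})|\le C\omega^{3/2}R$ for irrelevant $G$. Lemma A.3(iii), applied to $Q_G-I$, and B3 give $\max_i|\rho(v_{G,i})|\ge cR$ for relevant $G$.

There are at most $p$ vectors $v_{G,i}$. The squares and products of $Y$ and $v^TX/\|v\|_\Sigma$ are uniformly subexponential. By Bernstein's inequality, all of the sample cosines are within $C_3\sqrt{\log p/N}$ of their population values with probability $1-O(1/p)$, where $C_3$ depends only on $C_0$.

Take $\zeta\ge C_3$, and let $NR^2$ be at least a large multiple of $\log p$. Then $c\sqrt NR\le T_G\le C\sqrt NR$ for relevant $G$, while $T_G\le C\omega^{3/2}\sqrt NR+C_3\sqrt{\log p}$ for irrelevant $G$. Hence (2) retains exactly the relevant groups. Section A.5 and the proof of part (b) do not involve $Y$, and they give the result. ∎
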